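# OPTIMAL PUNCTURING AND SKETCHING OF LARGE SPIKED KERNEL MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A unit vector $v$ is to be estimated from $\varepsilon n^2/2$ entries of the Gram matrix of $X=Z+\sqrt n\,\mu v^{\mathsf T}\in\mathbb R^{p\times n}$. The noise $Z$ is Gaussian and the entries are chosen before the data are seen. We determine the best alignment $|\hat v^{\mathsf T}v|^2$ over all masks and all estimators under severe puncturing, $n^{-1/2}\ll\varepsilon\ll\min(1,p/n)$, when $v$ is uniform on the sphere or worst-case among delocalized vectors. With $s=\lim\varepsilon\|\mu\|^4n/p$, the optimum is $s/(2+s)$ up to $s=\sqrt2$, then $(3-2\sqrt2)(1+s)$ up to $s=1+\sqrt2$, then $1-1/s$. Uniform random puncturing is optimal if and only if $s\ge1+\sqrt2$. Below this value, the optimum is reached by the top singular vectors of a punctured rectangular block, and it is positive for every $s>0$. When $p/n\to\infty$, no non-adaptive linear sketch of the same size does better.

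**Index Terms—** Random matrix theory; kernel puncturing; covariance sketching; PCA; minimax estimation.

## 1. INTRODUCTION

A kernel matrix on $n$ points has about $n^2/2$ distinct entries, which is often more than one can evaluate or store. Zarrouk, Couillet, Chatelain and Le Bihan [1] proposed to keep each entry independently with probability $\varepsilon$. For rank-one data, they computed the alignment between the signal and the top eigenvector of the punctured matrix, found a phase transition, and showed that the method beats subsampling. They closed by asking for the best non-uniform mask, with multi-class supervised learning in mind. The question already arises in their rank-one model, which is the case treated here.

Later work has analyzed particular schemes: two-way puncturing [2], thresholding and quantization [3], and banded masks [4]. Other ways to reduce the cost include the Nyström method [5], projections of the data [6] and linear sketches of the covariance [7]. Lower bounds on the number of kernel queries [8] give orders of magnitude. Exact Bayes risks and algorithms are known for spiked matrices with independent noise and a prescribed variance profile [9, 10, 11].

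To our knowledge, none of these works identifies the best mask. Doing so requires a sharp bound that holds for all masks at once. The masks need not have a limiting profile, their rows may be arbitrarily unbalanced, and the noise entries are dependent. In the regime $n^{-1/2}\ll\varepsilon\ll p/n$, and for $v$ uniform on the sphere, this article:

- bounds the alignment of every estimator, from every non-adaptive mask, by an explicit function $\zeta^\star(s)$, and extends the bound to every linear sketch when $p/n\to\infty$;
- attains the bound by a spectral method when $\varepsilon\to0$, and also for a range of fixed $\varepsilon$;
- proves that the method of [1] is optimal among masks that give every row the same budget, so that its phase transition is caused by this constraint.

The bound rests on one observation. A message-passing iteration [12] started from the true signal approximately preserves its conditional mean given the sketch, while its norm decreases. That norm can be computed for an arbitrary sketch, and a two-variable inequality then identifies the best design.

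Section 2 sets up the problem, Section 3 states the results and Section 4 applies them. Section 5 contains the proofs, and Section 6 lists what remains open.

## 2. MODEL AND PROBLEM SETTING

As in [1], let
$$X=Z+\sqrt n\,\mu v^{\mathsf T},\qquad K=\frac1pX^{\mathsf T}X,$$
where $Z\in\mathbb R^{p\times n}$ has independent $\mathcal N(0,1)$ entries, $\|v\|=1$ and $\|\mu\|^2=\rho$. We also allow $\mu$ to be random, independent of $(Z,v)$, with $\|\mu\|^2/\rho\to1$ in probability.

A *sketch of size $m$* is a list $(\operatorname{tr}A_kK)_{k\le m}$, where the symmetric matrices $A_k$ are chosen independently of $(Z,\mu,v)$. Its *support* $\mathcal E$ is the set of pairs $\{i,j\}$, $i\ne j$, at which some $A_k$ is nonzero. A *mask* is a sketch in which each $A_k$ selects one entry. An *estimator* is any unit vector $\hat v$ computed from the sketch. It may know the $A_k$ and all parameters, and its running time is unrestricted.

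The parameters $p$, $\rho$ and $\varepsilon\in(0,1]$ may depend on $n$.

**Assumption A.** As $n\to\infty$,
$$\frac{\varepsilon\rho^2n}{p}\to s\in(0,\infty),\qquad \varepsilon\sqrt n\to\infty,\qquad \frac{\varepsilon n}{p}\to0 .$$

The first condition fixes the scale on which the alignment is nontrivial. The last says that the average budget per row is small compared with $p$. It holds if $p/n\to c>0$ and $\varepsilon\to0$, and for any $\varepsilon$ if $p/n\to\infty$.

A sequence of sketches is *admissible* if, with probability tending to one,
$$m\le(1+o(1))\,\varepsilon n^2/2\qquad\text{and}\qquad|\mathcal E|=o(np).$$
Every mask of this size is admissible. If $p/n\to\infty$, so is every sketch of this size. A mask is *balanced* if each row contains at most $(1+o(1))\varepsilon n$ entries. The *uniform mask* of [1] keeps each pair independently with probability $\varepsilon$, and is balanced with probability tending to one.

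We call $v$ *delocalized* if $\max_iv_i^2\le\varepsilon/\log^2n$. A uniform unit vector is delocalized with probability tending to one.

## 3. MAIN RESULTS

### 3.1. A bound for all sketches and all estimators

Define
$$\zeta^\star(s)=\begin{cases}\dfrac{s}{2+s}, & 0\le s\le\sqrt2,\\[2mm] (3-2\sqrt2)(1+s), & \sqrt2\le s\le1+\sqrt2,\\[2mm] 1-\dfrac1s, & s\ge1+\sqrt2 .\end{cases}$$
This function is increasing, concave and continuously differentiable. Its middle piece is the common tangent of the other two.

**Theorem 3.1** (Upper bound). *Under Assumption A, let $v$ be uniform on the sphere. For all admissible sketches and all estimators,*
$$\limsup_n\ \mathbb E|\hat v^{\mathsf T}v|^2\le\zeta^\star(s).$$
*For balanced masks, the bound improves to $\max(1-1/s,0)$.*

### 3.2. Optimal masks

Fix $\pi_1\ge\pi_2>0$ with $\pi_1+\pi_2=1$, and put $h=4\pi_1\pi_2$. Split the indices uniformly at random into sets $I_1,I_2$, with $|I_2|=\lfloor\pi_2n\rfloor$. If $\varepsilon\le h/2$, the *block mask of shape $h$* keeps each entry of $I_1\times I_2$ independently with probability $2\varepsilon/h$, and nothing else. It is admissible.

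For $h<s^2$, let $(\hat u_1,\hat u_2)$ be the top singular pair of the punctured block, and set
$$\hat v\ \propto\ \big(\sqrt{\pi_1q_1}\,\hat u_1,\ \sqrt{\pi_2q_2}\,\hat u_2\big),\qquad q_j=\frac{s^2-h}{s(s+2\pi_j)}.\tag{1}$$

**Theorem 3.2** (Spectral estimators). *Under Assumption A, the following limits hold in probability, uniformly over delocalized $v$.*

*(a) For the block mask of fixed shape $h<s^2$, with $\varepsilon\le h/2$, the estimator (1) satisfies*
$$|\hat v^{\mathsf T}v|^2\to\zeta(s,h)=\frac{(s^2-h)(s+h)}{s(s^2+2s+h)} .$$

*(b) For the uniform mask and $s>1$, the top eigenvector of the punctured matrix satisfies $|\hat v^{\mathsf T}v|^2\to1-1/s$.*

### 3.3. The optimal performance-complexity trade-off

With $a=s(s+1)$ and $y=s^2+2s+h$, one has $s\,\zeta(s,h)=3a-y-2a^2/y$. This is concave in $y$ and largest at $y=\sqrt2\,a$. Hence
$$\max_{0\le h\le1}\zeta(s,h)=\zeta^\star(s),\tag{2}$$
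and the maximizer $h^\star(s)$ is the number $(\sqrt2-1)s(s-\sqrt2)$ clipped to $[0,1]$.

**Corollary 3.3** (Exact trade-off). *Let Assumption A hold, together with one of the following:*

1. *$\varepsilon\to0$;*
2. *$s>\sqrt2$ and $\varepsilon\le h^\star(s)/2$;*
3. *$s\ge1+\sqrt2$.*

*Then the best limiting value of $\mathbb E|\hat v^{\mathsf T}v|^2$, over admissible sketches and estimators, is $\zeta^\star(s)$. This holds both for uniform $v$ and in the worst case over delocalized $v$. The optimum is attained by a mask and a spectral estimator.*

*Proof.* Up to $o(1)$, the worst case over delocalized $v$ is at most the average over uniform $v$, which Theorem 3.1 bounds. Theorem 3.2 and (2) give equality. When $s\le\sqrt2$, which is case 1, let $h\to0$ slowly enough. ∎

**Remark 1** (Shape of the optimal mask). Suppose $\varepsilon\to0$. For $s\le\sqrt2$, it is optimal to compare all points with a vanishing fraction of landmarks, as in the Nyström method. Between $\sqrt2$ and $1+\sqrt2$, the landmark fraction $\pi_2$ grows from $0$ to $1/2$. From $1+\sqrt2$ on, the method of [1] is optimal. For smaller $s$, the second part of Theorem 3.1 shows that no estimator can make the uniform mask optimal.

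| $s$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| best balanced mask | 0 | 0 | 0.333 | 0.500 | 0.667 |
| best mask | 0.200 | 0.333 | 0.429 | 0.515 | 0.667 |
| landmark fraction $\pi_2$ | $\to0$ | $\to0$ | 0.014 | 0.141 | 0.5 |

## 4. APPLICATIONS

### 4.1. Kernel spectral clustering

Take $p/n\to c$ as in [1], and then let $\varepsilon\to0$ with $\varepsilon\|\mu\|^4/c=s$. A diagonal argument shows that Corollary 3.3 covers this iterated limit. Label vectors $v\in\{\pm n^{-1/2}\}^n$ are delocalized, so the block mask reaches alignment $\zeta^\star(s)>0$ with the labels for every $s>0$. The method of [1] requires $s>1$.

For a target alignment $\zeta\le\sqrt2-1$, the block mask needs $s=2\zeta/(1-\zeta)$, against $s=1/(1-\zeta)$ for that method. It therefore uses a fraction $2\zeta$ of the kernel evaluations.

Optimality here is among methods that must work for every delocalized $v$. Theorem 3.1 does not bound estimators designed only for binary labels.

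### 4.2. Principal component analysis

Let $\mu\sim\mathcal N(0,\sigma^2I_p/n)$ with $\sigma>0$ fixed. The rows of $X$ are then $p$ independent samples from $\mathcal N(0,I_n+\sigma^2vv^{\mathsf T})$, $K$ is their sample covariance, and $\rho=\sigma^2p/n$.

Suppose that $n^{-1/2}\ll\varepsilon\ll1$ and $p\sim sn/(\varepsilon\sigma^4)$. Then $p/n\to\infty$, so every sketch of size $\varepsilon n^2/2$ is admissible. The best alignment obtainable from *any* $\varepsilon n^2/2$ non-adaptive linear statistics of the sample covariance thus tends to $\zeta^\star(s)$. In particular, quadratic measurements [7] and dense random projections of $K$ gain nothing over well-chosen entries.

## 5. PROOFS OF THE MAIN RESULTS

We write $\|\cdot\|$ for the Euclidean and operator norms and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For a random matrix, $|M|_2^2=\frac1n\mathbb E\|M\|_F^2$. The symbols $o_P$ and $O_P$ refer to norms, in probability.

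### 5.1. Reduction

By conditioning, we may take the sketch and the estimator to be deterministic. After rotating $\mu$ onto the first axis,
$$X^{\mathsf T}X=rr^{\mathsf T}+W,\qquad r=\sqrt n\|\mu\|v+z_0,\qquad W_{ij}=z_i^{\mathsf T}z_j,$$
with independent standard Gaussian vectors $z_0\in\mathbb R^n$ and $z_1,\dots,z_n\in\mathbb R^{p-1}$. From now on we write $p$ for $p-1$, which changes no limit.

Put $\theta=r/\|r\|$ and $\kappa=\|r\|^2/(n\rho)$. Assumption A forces $\rho\to\infty$, so $\theta-v=o_P(1)$ and $\kappa=1+o_P(1)$. If $v$ is uniform, then $\theta$ is uniform and independent of $(\kappa,z_1,\dots,z_n)$.

Let $\eta=\max\{|\mathcal E|/(np),\,\varepsilon n/p\}^{1/2}$, so that $\eta\to0$ and $\eta p\gg\sqrt n$. Call an index *light* if it belongs to at most $\eta p$ pairs of $\mathcal E$, and *heavy* otherwise. At most $2\eta n$ indices are heavy.

Give the estimator the diagonal of $K$ and all entries between heavy indices. We may then delete these entries from the $A_k$ and from $\mathcal E$, and orthonormalize the $A_k$, without increasing $m$. Let $\mathcal P$ be the orthogonal projection onto their span. Let $\mathcal O$ be the enlarged observation, which consists of $\mathcal P(K)$, the diagonal and the heavy block.

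Set
$$w=\frac{2\rho^2}{p},\qquad H_k=\sqrt w\,A_k,\qquad \Phi(U)=\sum_kH_kUH_k,\qquad D=\Phi(I),\qquad\Lambda=1+\|D\|.$$
The map $\Phi$ is self-adjoint and preserves positive semidefiniteness. Completing the $A_k$ to an orthonormal basis of the symmetric matrices with zero diagonal shows that $\sum_k A_k^2\preceq\frac{n-1}2I$. Since $w=o(n^{-1/2})$,
$$\operatorname{tr}D=wm\le(s+o(1))n,\qquad w\Lambda\to0.\tag{3}$$

Fix $L>2s$. Let $V$ be the space of vectors that are supported on light indices and lie in the spectral subspace $\{D\le L\}$. Let $\Pi$ be the projector onto $V$. Then
$$\Pi D\Pi\preceq LI,\qquad \operatorname{codim}V\le(s/L+o(1))n.\tag{4}$$
Write $\Pi\Phi(U)$ as the block row $(\Pi H_k)_k$, times $I\otimes U$, times the block column $(H_k)_k$. This gives
$$\|\Pi\Phi(U)\|^2\le L\Lambda\|U\|^2,\qquad\|\Pi\Phi(U)\|_F^2\le L\|U\|^2\operatorname{tr}D.\tag{5}$$

### 5.2. The noise matrix

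Let $N=\sum_kg_kH_k$, with independent standard Gaussian $g_k$. A centered symmetric Gaussian matrix $G$ of size $n$ satisfies [13]
$$\mathbb E\|G\|\le2\sigma_G+C(\sigma_G\nu_G)^{1/2}\log^{3/4}n,$$
where $\sigma_G^2=\|\mathbb EG^2\|$ and $\nu_G^2$ is the norm of the covariance matrix of its entries. For $N$ and $\Pi N\Pi$ we have $\nu_G^2\le w$. By Gaussian concentration, $\|\Pi N\Pi\|$ and $\|N\|/\sqrt\Lambda$ therefore have bounded moments of every fixed order.

**Lemma 5.1** (Coupling). *One can realize $N$ as a function of $z_1,\dots,z_n$ so that $\Delta=\frac\rho p\mathcal P(W)-N$ satisfies $\|\Delta\|_F^2=o_P(n)$ and $\|\Pi\Delta\Pi\|=o_P(1)$.*

*Proof.* Order the indices with the heavy ones first. For light $i$, let $J_i$ be the set of its earlier neighbors in $\mathcal E$. Each pair of $\mathcal E$ occurs once in this way. Define
$$(G_{ij})_{j\in J_i}=W_{J_iJ_i}^{-1/2}(W_{ij})_{j\in J_i}.$$
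Given the earlier $z_j$, this vector is standard Gaussian. So $G$ extends to a symmetric matrix with independent $\mathcal N(0,1)$ entries on $\mathcal E$, and $N=\rho p^{-1/2}\mathcal P(G)$ has the required law.

The corresponding row of $W/\sqrt p-G$ is $T_i(G_{ij})_{j\in J_i}$, where $T_i=(W_{J_iJ_i}/p)^{1/2}-I$ depends only on the earlier $z_j$. The bounds on extreme Gaussian singular values [14] give $\mathbb P(\|T_i\|>2\sqrt\eta)\le2e^{-\eta p/2}$. Replace $T_i$ by $0$ when this event occurs, and call the resulting symmetric matrix $R$. With probability tending to one, $\Delta=\Delta':=\rho p^{-1/2}\mathcal P(R)$.

By successive conditioning, every symmetric $U$ supported on $\mathcal E$ satisfies
$$\mathbb E\,e^{\langle U,R\rangle}\le\exp\big(2\eta\operatorname{Var}\langle U,G\rangle\big).$$
Hence $\mathbb E\|\Delta'\|_F^2\le4\eta\operatorname{tr}D$. Talagrand's comparison inequality [15, §8.6] bounds the expected supremum of a sub-Gaussian process by a constant times that of a Gaussian process dominating its increments. Applied to $U=\pm\mathcal P(xx^{\mathsf T})$, for unit $x\in V$, it gives $\mathbb E\|\Pi\Delta'\Pi\|\le C\sqrt\eta\,\mathbb E\|\Pi N\Pi\|\to0$. ∎

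The observed matrix $Y=\frac\rho p\mathcal P(X^{\mathsf T}X)$ now decomposes as
$$Y=\kappa S+N+\Delta,\qquad S=\frac n2\sum_k(\theta^{\mathsf T}H_k\theta)H_k.\tag{6}$$

A *word* is a formal product of a fixed number of factors. An *ordinary* factor is $\Pi N\Pi$ or a deterministic matrix of norm $O(1)$. A *large* factor is $N$ or a deterministic matrix of norm $O(\sqrt\Lambda)$. Wick's formula writes the expectation of a word $M$ as a sum over pairings of the occurrences of $N$. Let $\overline M$ be the sum over non-crossing pairings only, and extend this notation linearly.

**Lemma 5.2** (Words). *Let $M$ be a sum of a fixed number of words.*

*(a) If each word has at most two large factors, then $\|\mathbb EM-\overline M\|\to0$.*

*(b) If each has at most one, then $\operatorname{Var}\langle U,M\rangle=o(1)\|U\|_F^2$, uniformly over deterministic $U$.*

*Proof.* (a) We use the crossing estimate of [13]. In a pairing with a crossing, select two crossing pairs. Represent each other pair by its own independent copy of $N$. The term is then the expectation of a product containing
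$$\Xi=\sum_{k,l}H_kM_1H_lM_2H_kM_3H_l .$$
For unit vectors $x,y$, put $\alpha_{ik}=x^{\mathsf T}H_kM_1e_i$ and $\beta_{jl}=e_j^{\mathsf T}M_3H_ly$. Then
$$x^{\mathsf T}\Xi y=\sum_{i,j}\Big(\sum_l\beta_{jl}H_le_i\Big)^{\mathsf T}M_2\Big(\sum_k\alpha_{ik}H_ke_j\Big).$$
By Cauchy–Schwarz and the orthogonality of the $H_k$,
$$|x^{\mathsf T}\Xi y|\le w\|M_2\|\|\alpha\|_F\|\beta\|_F\le w\|M_1\|\|M_2\|\|M_3\|\,(x^{\mathsf T}Dx)^{1/2}(y^{\mathsf T}Dy)^{1/2}.$$
If the first $H_k$ comes from an ordinary factor, only $x\in V$ matters, and then $x^{\mathsf T}Dx\le L$. The same holds for the last $H_l$ and $y$. So each large factor costs at most $O(\sqrt\Lambda)$, and the term has norm $O(w\Lambda)=o(1)$.

(b) The derivative of $\langle U,M\rangle$ in $g_k$ is a sum of terms $\langle U,M'H_kM''\rangle$, and
$$\sum_k\langle U,M'H_kM''\rangle^2\le w\|M'\|^2\|M''\|^2\|U\|_F^2 .$$
The Gaussian Poincaré inequality bounds the variance by $O(w\Lambda)\|U\|_F^2$. ∎

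### 5.3. Vectors that the sketch cannot predict

In Sections 5.3–5.5, $v$ is uniform. Put $\chi=\hat v^{\mathsf T}\theta$. Call a sequence of random vectors $u$ *null* if
$$\mathbb E\|u\|^2=O(1)\qquad\text{and}\qquad\mathbb E\big\|\mathbb E[\chi u\mid\mathcal O]\big\|\to0 .$$
Null vectors are stable under sums, and under multiplication by $\mathcal O$-measurable matrices of bounded norm. If $u$ is null, $\mathbb E\|u'\|^2=O(1)$ and $u'-u=o_P(1)$, then $u'$ is null by uniform integrability. Note also that $\mathbb E\|M\theta\|^2=|M|_2^2$ whenever $M$ is independent of $\theta$.

**Lemma 5.3** (Score). *The vector $\Pi(N-I)\theta$ is null.*

*Proof. Step 1: integration by parts in $W$.* For light $i$, let $J$ consist of $i$ and its neighbors in $\mathcal E$, and put $\nu=p-|J|$. Among the entries of $W$ that enter $\mathcal O$, only $(W_{ij})_{j\in J}$ depend on $z_i$. By rotational invariance, their law given the other $z_j$ depends only on the rest of $W_{JJ}$. Their conditional density is thus proportional to the Wishart density
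$$\det(W_{JJ})^{(\nu-1)/2}e^{-\operatorname{tr}W_{JJ}/2}.$$
This vanishes at the boundary of its support. Its logarithmic gradient is $-\frac12\Omega^{(i)}$, where $\Omega^{(i)}=I-(\nu-1)W_{JJ}^{-1}$.

For each pair of $\mathcal E$, choose a light endpoint $i$ and set $\Omega_{ij}=\Omega_{ji}=\Omega^{(i)}_{ij}$. Set $\Omega_{ii}=\Omega^{(i)}_{ii}$ for light $i$, and let the other entries vanish. Let $\phi=\phi(\mathcal O)$ be smooth with compact support. For symmetric $U$ supported on $\mathcal E$ and the light diagonal, entrywise integration by parts gives
$$\mathbb E[\partial_U\phi\mid r]=\tfrac12\mathbb E[\phi\,\langle\Omega,U\rangle\mid r],\tag{7}$$
where $\partial_U$ is the derivative in $W$ along $U$.

*Step 2: comparison with $N$.* For $\{i,j\}\in\mathcal E$, the inverse Wishart moments [16] and integration by parts give
$$\mathbb E\Omega_{ij}^2=\frac{\nu-1}{\nu(\nu-3)},\qquad\mathbb E\Omega_{ii}^2=\frac2{\nu-3},\qquad\mathbb E[\Omega_{ij}W_{ij}]=1 .$$
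Since $\mathbb EW_{ij}^2=p$, it follows that $\mathbb E(\Omega_{ij}-W_{ij}/p)^2=O(\eta/p)$. These differences are uncorrelated across pairs, as one sees by changing the sign of a single $z_j$. Therefore
$$|\rho\mathcal P(\Omega-W/p)|_2^2=O(\eta),\qquad|\rho\operatorname{diag}\Omega|_2^2=O(w).$$
Put $\widetilde N=\rho(\mathcal P+\operatorname{diag})(\Omega)$. We have $|\frac\rho p\mathcal P(W)|_2^2=\frac1n\operatorname{tr}D$, so $|\widetilde N|_2=O(1)$. Lemma 5.1 gives $(\widetilde N-N)\theta=o_P(1)$.

*Step 3: integration by parts in $\theta$.* A vector $x\in V$ vanishes on heavy indices. So moving $\theta$ along $x$ changes $\mathcal O$, to first order, in the same way as moving $W$ along $n\kappa\rho\,(\mathcal P+\operatorname{diag})(x\theta^{\mathsf T}+\theta x^{\mathsf T})$. By (7),
$$\mathbb E[\Pi\nabla_\theta\phi\mid r]=n\kappa\,\mathbb E[\phi\,\Pi\widetilde N\theta\mid r].$$

Let $\Pi'$ project onto the orthogonal complement of $\Pi\theta$ in $V$. Given $W$, $\kappa$ and $(I-\Pi)\theta$, the vector $\Pi\theta$ is uniform on a sphere of $V$. Under this conditional law,
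$$\mathbb E[\Pi'\nabla_\theta f]=\frac{\dim V-1}{\|\Pi\theta\|^2}\,\mathbb E[f\,\Pi\theta].$$
Apply this to $f=\phi\,\theta_j$ on the event $\mathcal A=\{\kappa\le2,\ \|\Pi\theta\|\ge1/2\}$, whose probability tends to one. We obtain
$$\mathbb E[\phi\,\theta_j\,\xi]=\frac1n\mathbb E[\phi\,1_{\mathcal A}\Pi'e_j],\qquad\xi=1_{\mathcal A}\Big(\frac{\dim V-1}{n\|\Pi\theta\|^2}\Pi\theta-\kappa\,\Pi'\widetilde N\theta\Big).$$

No derivative of $\phi$ remains, so the identity extends to bounded measurable $\phi$. Let $b$ be $\mathcal O$-measurable with $\|b\|\le1$. Take $\phi=b_i\hat v_j$ in coordinate $i$ and sum over $i,j$. This gives $|\mathbb E[\chi\,b^{\mathsf T}\xi]|\le1/n$, so $\xi$ is null.

Finally, $\mathbb E\|(\Pi-\Pi')N\theta\|^2\le w$, and hence $\xi=\Pi(I-N)\theta+o_P(1)$. ∎

Call $M$ *regular* if it is a sum of a fixed number of words, each with at most one large factor, and if $M=\Pi M$, $|M|_2=O(1)$ and $\|\overline M\|=O(1)$. For such $M$, define
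$$\mathcal T(M)=\Pi NM+\Pi\Phi(\overline M).$$

**Lemma 5.4** (Propagation). *If $M$ and $\mathcal T(M)$ are regular and $M\theta$ is null, then $\mathcal T(M)\theta$ is null.*

*Proof.* We first show that every regular $M$ satisfies
$$\Pi Y\Pi\,M\theta=\mathcal T(M)\theta+o_P(1)=O_P(1).\tag{8}$$
Write $\theta=a/\|a\|$, with $a\sim\mathcal N(0,I_n)$ independent of $M$. Since $\operatorname{tr}H_k=0$, the Hermite expansion in $a$ reads
$$\frac12\sum_k(a^{\mathsf T}H_ka)\,\Pi H_kMa=\Pi\Phi(M)a+\psi ,$$
where $\psi$ is the component of degree three. By the orthogonality of the $H_k$ and (4),
$$\mathbb E[\|\psi\|^2\mid M]\le\frac{3!}{4}\Big\|\sum_kH_k\otimes\Pi H_kM\Big\|_F^2\le\frac32wL\|M\|_F^2 .$$
So $\psi=o_P(\sqrt n)$.

Next, Lemma 5.2(b) gives
$$\mathbb E\|\Phi(M-\mathbb EM)\|_F^2=o(1)\sum_{i,j}\|\Phi(e_ie_j^{\mathsf T})\|_F^2=o(1)\,w\operatorname{tr}D=o(n).$$
Lemma 5.2(a) and (5) give $|\Pi\Phi(\mathbb EM-\overline M)|_2\to0$ and $|\Pi\Phi(\overline M)|_2=O(1)$. Thus $\Pi SM\theta=\Pi\Phi(\overline M)\theta+o_P(1)$. Together with (6) and Lemma 5.1, this proves (8).

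Now let $u=M\theta$ and $u'=\mathcal T(M)\theta$. Let $P_\tau$ be the spectral projector of $\Pi Y\Pi$ onto $[-\tau,\tau]$, which is $\mathcal O$-measurable. For fixed $\tau$, the vector $P_\tau u'=(P_\tau\Pi Y\Pi)u+o_P(1)$ is null. Applying (8) to $\mathcal T(M)$ gives
$$\|(I-P_\tau)u'\|\le\|\Pi Y\Pi u'\|/\tau=O_P(1)/\tau .$$
Since $\mathbb E\|u'\|^2=O(1)$, we get $\limsup_n\mathbb E\|(I-P_\tau)u'\|\to0$ as $\tau\to\infty$. Hence $u'$ is null. ∎

### 5.4. A deterministic bound for each sketch

Set $Q_0=I$ and
$$C_t=\Pi\big(I+\Pi\Phi(Q_t)\Pi\big)^{-1}\Pi,\qquad Q_{t+1}=I-C_t.\tag{9}$$
This is a matrix version of the state evolution for inhomogeneous spiked models [11]. By induction, $0\preceq Q_{t+1}\preceq Q_t\preceq I$.

**Proposition 5.5.** *For each fixed $t$, $\ \mathbb E|\hat v^{\mathsf T}v|^2\le\frac1n\operatorname{tr}Q_t+o(1)$.*

*Proof.* Define $M_0=I$ and
$$M_{t+1}=Q_{t+1}+C_t\big(NM_t-\Phi(C_{t-1})M_{t-1}\big),$$
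with the convention $C_{-1}=0$. The vectors $M_t\theta$ describe message passing started from $\theta$.

*Step 1: non-crossing moments.* We use the Fock space representation of non-crossing pairings [17]. Let $\ell_k$ be creation operators with vacuum $|0\rangle$, so that $\ell_k^*\ell_l=\delta_{kl}$ and $\ell_k^*|0\rangle=0$. Put $\ell=\sum_kH_k\otimes\ell_k$, so that $\ell^*U\ell=\Phi(U)$. Then $\overline M=\langle0|M(\ell+\ell^*)|0\rangle$, where $\ell+\ell^*$ is substituted for $N$.

Let $\Psi_t=M_t(\ell+\ell^*)|0\rangle$. By induction, $\ell^*\Psi_t=\Phi(C_{t-1})\Psi_{t-1}$ and
$$\Psi_{t+1}=Q_{t+1}|0\rangle+C_t\,\ell\,\Psi_t .$$
In particular, $\overline{M_t}=Q_t$.

Moreover, $\operatorname{tr}\Psi_t^*U\Psi_t=\operatorname{tr}UQ_t$ for all $U$. This is clear for $t=0$. If it holds at $t$, then
$$\operatorname{tr}\Psi_{t+1}^*U\Psi_{t+1}=\operatorname{tr}UQ_{t+1}^2+\operatorname{tr}\Phi(C_tUC_t)Q_t=\operatorname{tr}U\big(Q_{t+1}^2+C_t\Phi(Q_t)C_t\big).$$
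This equals $\operatorname{tr}UQ_{t+1}$, because $C_t\Phi(Q_t)C_t=C_t-C_t^2$.

*Step 2: nullity.* Put $R_t=M_t-I$. Then $R_0=0$, $R_t=\Pi R_t$ and $\overline{R_t}=-C_{t-1}$. The recursion becomes
$$R_{t+1}=C_t\big[\Pi(N-I)+\mathcal T(R_t)-\Pi\Phi(C_{t-1})\Pi\,R_{t-1}\big].\tag{10}$$
By induction and (5), each word in $R_t$ has at most one large factor. Lemma 5.2(a), applied to $M_t^{\mathsf T}M_t$, therefore gives
$$|M_t|_2^2=\tfrac1n\operatorname{tr}Q_t+o(1).$$
So $R_t$ is regular. The inverse of $C_t$ on $V$ has norm at most $1+L$, so (10) shows that $\mathcal T(R_t)$ is regular too. Lemmas 5.3 and 5.4 now imply, by induction, that $R_t\theta$ is null.

*Step 3: conclusion.* It follows that
$$\mathbb E\chi^2=\mathbb E[\chi\,\hat v^{\mathsf T}M_t\theta]+o(1)\le\tfrac12\mathbb E\chi^2+\tfrac12|M_t|_2^2+o(1).$$
Since $\theta-v=o_P(1)$, the proposition follows. ∎

### 5.5. Proof of Theorem 3.1

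Let $x\mapsto\alpha+\beta x$ be the tangent to $\zeta^\star$ at $s$, so that $0\le\alpha<1$ and $\beta>0$. By concavity and (2), this line dominates both $x/(2+x)$ and $1-1/x$ for $x>0$. Define
$$\varphi(q)=(q-\alpha)_+\,\frac{1-q}{q}\in[0,1],\qquad\varphi(0)=0 .$$

**Lemma 5.6.** *For all $q,q'\in[0,1]$, $\ \varphi(q)q'+\varphi(q')q\le2\beta$.*

*Proof.* Use the first domination at $x=2q/(1-q)$ and the second at $x=1/(1-q)$. They give
$$\varphi(q)\le2\beta,\qquad q\,\varphi(q)\le\beta.\tag{11}$$
This settles the case where $\varphi(q)$ or $\varphi(q')$ vanishes.

Otherwise, write $q=1/(1+u)$ and $q'=1/(1+u')$, and put $a=u+u'$ and $b=uu'$. Then
$$\varphi(q)q'+\varphi(q')q=\frac{(1-\alpha)a-\alpha a^2+2\alpha b}{1+a+b}.$$
For fixed $a$, the right side is monotone in $b\in[0,a^2/4]$. At $b=0$ it is at most $\varphi(1/(1+a))$. At $b=a^2/4$ it is at most $2\tilde q\,\varphi(\tilde q)$, where $\tilde q=1/(1+a/2)$. Both are at most $2\beta$ by (11). ∎

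Fix $T\ge1$. Since the $Q_t$ decrease, some $t<T$ satisfies $\operatorname{tr}(Q_t-Q_{t+1})\le n/T$. Choose an orthonormal eigenbasis $(f_i)$ of $Q_{t+1}$ adapted to $V\oplus V^\perp$, with eigenvalues $q_i$. Set
$$\omega_{ij}=\sum_k(f_i^{\mathsf T}H_kf_j)^2 .$$
These weights are symmetric and nonnegative, and they sum to $\operatorname{tr}D$. They play the role of a mask in the basis $(f_i)$.

For $f_i\in V$, (9) gives
$$\frac{q_i}{1-q_i}=f_i^{\mathsf T}\Phi(Q_t)f_i=\sum_j\omega_{ij}q_j+\delta_i,\qquad\delta_i=f_i^{\mathsf T}\Phi(Q_t-Q_{t+1})f_i\ge0 .$$
The matrix $Q_t-Q_{t+1}$ is supported on $V$, so $\sum_i\delta_i\le\operatorname{tr}D(Q_t-Q_{t+1})\le Ln/T$. Multiply by $\varphi(q_i)$, sum over $f_i\in V$ and symmetrize. Lemma 5.6 yields
$$\sum_{f_i\in V}(q_i-\alpha)_+\le\frac12\sum_{i,j}\omega_{ij}\big(\varphi(q_i)q_j+\varphi(q_j)q_i\big)+\frac{Ln}T\le\beta\operatorname{tr}D+\frac{Ln}T .$$
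By (3) and (4),
$$\frac1n\operatorname{tr}Q_T\le\frac1n\sum_iq_i\le\zeta^\star(s)+\frac LT+\frac sL+o(1).$$
Apply Proposition 5.5, then let $T\to\infty$ and finally $L\to\infty$. This proves the first claim.

For a mask, $D$ is diagonal, and its entries are $w/2$ times the row counts. A balanced mask has no heavy index for large $n$, and satisfies $D\preceq s'I$ for any fixed $s'\in(s,2s)$. Hence $\Pi=I$ and $Q_t\preceq x_tI$, where $x_0=1$ and $x_{t+1}=s'x_t/(1+s'x_t)$. This sequence tends to $\max(1-1/s',0)$. Letting $s'\downarrow s$ proves the second claim. ∎

### 5.6. Proof of Theorem 3.2

It suffices to treat an arbitrary sequence of delocalized vectors. Then $\|\theta\|_\infty^2\log n=o_P(\varepsilon)$. Let $B$ be the symmetric binary matrix of the mask, and let $\bar B$ be its mean given the partition, if there is one.

Since $\varepsilon n\gg\log n$, all row counts concentrate. With probability tending to one there is no heavy index, and $\Pi=I$ once $L$ is large enough. Section 5.2 does not use the law of $v$, so it applies conditionally on $B$. Equation (6) becomes
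$$\rho\,K\odot B=\frac{s+o_P(1)}{\varepsilon}\,B\odot\theta\theta^{\mathsf T}+N+o_P(1).$$
We may replace $B$ by $\bar B$ in the first term on the right. Indeed, the matrix Bernstein inequality [15, §5.4] gives
$$\|(B-\bar B)\odot\theta\theta^{\mathsf T}\|=O_P\big(\|\theta\|_\infty\sqrt{\varepsilon\log n}+\|\theta\|_\infty^2\log n\big)=o_P(\varepsilon).$$

*(b) Uniform mask.* Here $\rho K\odot B=s\,\theta\theta^{\mathsf T}+N+o_P(1)$ and $D=sI+o_P(1)$. In particular, $\|N\|\le2\sqrt s+o_P(1)$.

We have $\Phi(\operatorname{diag}x)=\frac w2\operatorname{diag}(Bx)$. So each non-crossing pairing of $N^{2j}$ contributes $s^jI+o_P(1)$. By Lemma 5.2, the spectral measure of $N$ at $\theta$ converges to the semicircle law of variance $s$. For $\lambda>2\sqrt s$, the form $\theta^{\mathsf T}(\lambda-N)^{-1}\theta$ therefore converges, with its derivative, to the decreasing solution of $g=1/(\lambda-sg)$.

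An isolated eigenvalue solves $s\,\theta^{\mathsf T}(\lambda-N)^{-1}\theta=1$, and its eigenvector is proportional to $(\lambda-N)^{-1}\theta$. For $s>1$, this gives $\lambda\to1+s$, with limiting squared overlap
$$-\frac1{s^2g'(1+s)}=1-\frac1s .$$
The spectral gap makes the $o_P(1)$ error irrelevant.

*(a) Block mask.* Chebyshev's inequality gives $\|\theta_{I_j}\|^2\to\pi_j$. Put $u_j=\theta_{I_j}/\|\theta_{I_j}\|$ and $d_j=s/(2\pi_j)$. The entries of $D$ on $I_j$ tend uniformly to $d_j$, and
$$\rho K\odot B=\sqrt{d_1d_2}\,(u_1u_2^{\mathsf T}+u_2u_1^{\mathsf T})+N+o_P(1).$$

By [18, Theorem 3.1] and Gaussian concentration, a rectangular matrix of independent centered Gaussian entries has norm at most $\sqrt{d_1}+\sqrt{d_2}+o_P(1)$ if its row and column variance sums tend to $d_1$ and $d_2$ and its largest variance is $o(1/\log n)$. This bound applies to $\|N\|$.

As in (b), the limits of the non-crossing terms depend only on $d_1$ and $d_2$. By Lemma 5.2, for $\lambda>\sqrt{d_1}+\sqrt{d_2}$, the forms $u_i^{\mathsf T}(\lambda-N)^{-1}u_j$ and their derivatives have the same limits as for a full block of i.i.d. Gaussian entries. These forms determine the isolated eigenvalue and its overlaps, since the eigenvector lies in the span of the $(\lambda-N)^{-1}u_j$.

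The Gaussian case is solved in [19]. If $d_1d_2>1$, that is, if $h<s^2$, the top singular value is isolated and
$$|\hat u_1^{\mathsf T}u_1|^2\to\frac{d_1d_2-1}{d_2(1+d_1)}=q_1,\qquad|\hat u_2^{\mathsf T}u_2|^2\to\frac{d_1d_2-1}{d_1(1+d_2)}=q_2 .$$
The two inner products have the same sign, because the top singular value exceeds $\|N\|$. Hence the estimator (1) has limiting alignment $\pi_1q_1+\pi_2q_2=\zeta(s,h)$. ∎

## 6. CONCLUSION AND DISCUSSION

For a single delocalized spike in Gaussian noise, the trade-off between non-adaptive kernel evaluations and alignment has a closed form under severe puncturing. Uniform puncturing is optimal exactly when the target alignment is at least $2-\sqrt2$. Lower targets are reached more cheaply by concentrating the budget on landmarks.

Three cases remain open. When $\varepsilon$ and $p/n$ are both fixed, the dependence between noise entries no longer vanishes, and Lemma 5.1 does not apply. When $p/n\to\infty$ with $s<1+\sqrt2$ and fixed $\varepsilon>h^\star(s)/2$, the upper bound holds but we do not attain it. Finally, we have not determined the best mask for estimators that exploit binary labels, or for the supervised multi-class problem raised in [1].

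## 7. REFERENCES

[1] T. Zarrouk, R. Couillet, F. Chatelain and N. Le Bihan, "Performance-complexity trade-off in large dimensional statistics," *IEEE MLSP*, 2020.

[2] R. Couillet, F. Chatelain and N. Le Bihan, "Two-way kernel matrix puncturing: towards resource-efficient PCA and spectral clustering," *ICML*, 2021.

[3] Z. Liao, R. Couillet and M. W. Mahoney, "Sparse quantized spectral clustering," *ICLR*, 2021.

[4] H. Lebeau, R. Couillet and F. Chatelain, "A random matrix analysis of data stream clustering: coping with limited memory resources," *ICML*, 2022.

[5] C. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," *NIPS*, 2000.

[6] F. Yang, S. Liu, E. Dobriban and D. P. Woodruff, "How to reduce dimension with PCA and random projections?," arXiv:2005.00511, 2020.

[7] Y. Chen, Y. Chi and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

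[8] M. Fernandez, D. P. Woodruff and T. Yasuda, "Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering," *ICML*, 2019.

[9] J. K. Behne and G. Reeves, "Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity," *AISTATS*, 2022.

[10] A. Guionnet, J. Ko, F. Krzakala and L. Zdeborová, "Low-rank matrix estimation with inhomogeneous noise," arXiv:2208.05918, 2022.

[11] A. Pak, J. Ko and F. Krzakala, "Optimal algorithms for the inhomogeneous spiked Wigner model," *NeurIPS*, 2023.

[12] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

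[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] D. von Rosen, "Moments for the inverted Wishart distribution," *Scand. J. Statist.*, vol. 15, 1988.

[17] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press, 2006.

[18] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[19] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, vol. 111, 2012.
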